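# Minimax Estimation of the Smooth Component in Partial Spline Models with Arbitrary Sparse Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a sparse linear part costs when the object of interest in a partial spline model is the curve. The $d$ linear covariates are independent of the smoothing variable and otherwise arbitrary, and the $q$ nonzero coefficients may have any size. For $q\le\rho n$ with $\rho<1$, the minimax squared risk over a Sobolev class of order $m$ is of order $(1\vee N_n)^{-2m/(2m+1)}$, where $N_n=n\binom dq^{-2/(n-q)}$. Hence the classical rate survives exactly while $\log\binom dq=O(n)$. For $q=o(n)$, consistency survives until $\log\binom dq$ reaches $\frac12n\log n$. One estimator attains the rate for all covariate distributions, without knowing $q$ or the noise level. It minimizes a convex loss obtained from optimal transport. Gaussian covariates give the matching lower bound. When $q=o(n)$ and $n^{-1}\log\binom dq\to\kappa$, we also find the exact constant for periodic curves: it is Pinsker's, with the error variance multiplied by $e^{2\kappa}$.

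**Short title: Smooth Component under Arbitrary Covariates**

## 1. Introduction

### 1.1 Background

A partial spline model adds a smooth function of one variable to a linear regression on the others:
$$Y_i=X_i'\beta+f_0(t_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $X_i\in\mathbb R^d$, at most $q$ entries of $\beta$ are nonzero, and $f_0$ lies in the Sobolev space $W_m[0,1]$ for an integer $m\ge1$. Roughness is measured by $J_f^2=\int_0^1(f^{(m)})^2$. We use the design of Heckman (1986) and Cheng, Zhang and Shang (2013), in which the $t_i$ are fixed and the $X_i$ are i.i.d. The covariates then carry no information about $t$, as happens when doses are assigned to subjects at random.

Cheng et al. (2013) combined a roughness penalty with the adaptive LASSO. For $d=o(\sqrt n)$ they bounded the error of the fitted curve by $O_P(\sqrt{d/n}\vee q\,n^{-m/(2m+1)})$. This bound leaves the classical rate as soon as $q$ grows. In their Model 2, however, the accuracy of the curve hardly responds to the size of $\beta$ or to the selection method. We ask how many linear terms, of unrestricted size, the curve can really tolerate.

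### 1.2 The Cost of the Linear Part

Later work allows $d>n$. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) obtain squared error of order $n^{-2m/(2m+1)}+q\log d/n$. See also Zhu (2017), and Lian, Zhao and Lv (2019) for local asymptotics. These papers permit dependence between $X$ and $t$, but they need regularity of the covariates and small $q\log d/n$. Yu et al. also state a lower bound containing $q\log(d/q)/n$. Our results show that no such term is present under independence.

For a scalar effect in a randomized experiment, Wager et al. (2016) relate the precision of regression adjustment to the prediction risk for $X'\beta$. They obtain efficiency when $q\log d/n\to0$. Beyond that range, Verzelen (2012) showed that the prediction risk under Gaussian design grows exponentially in $q\log(d/q)/n$, with unspecified constants in the exponent. Reeves, Xu and Zadik (2019) located a sharp recovery threshold for binary $\beta$. We know of no earlier determination of the risk for $f_0$ in this regime, even for Gaussian covariates.

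We show that the answer is given by the effective sample size
$$N_n=n\binom dq^{-2/(n-q)}.\tag{2}$$
Specifically, (i) one estimator attains the rate of a sample of size $N_n$, with no moment or eigenvalue condition on $X$; (ii) no estimator does better for standard Gaussian covariates; (iii) when $q=o(n)$ and $N_n\asymp n$, formula (2) also gives the exact constant in Pinsker's setting. The upper bounds do not pass through an estimate of $\beta$, which need not be identifiable.

Throughout, $\alpha=2m/(2m+1)$, $M=\binom dq$, and $\|v\|_n^2=\|v\|^2/n$. We write $\mathbf X$ for the covariate matrix, $\mathbf y$ for the response vector, and $\mathbf f=(f(t_i))_{i\le n}$. The parameter space for the curve is
$$\mathcal F=\Big\{f\in W_m[0,1]:\ J_f\le1,\ \ \max f-\min f\le1,\ \ \textstyle\sum_if(t_i)=0\Big\}.$$
Centring is needed because an arbitrary covariate may be constant.

Section 2 defines the estimator and Section 3 states the results. Section 4 describes the refinement that attains the exact constant. Section 5 discusses limitations, and Section 6 contains the proofs.

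## 2. Method

At the true curve, the residual $\mathbf y-\mathbf f_0$ is unrelated to the ordering of the $t_i$. A wrong curve adds to it a centred vector in random order. On average this increases any convex function of the residual, by an amount governed by the Laplacian of that function. The fluctuations are governed by its gradient. We therefore seek a convex loss with bounded gradient and with a large Laplacian near every sparse linear model.

Fix $\rho\in(0,1)$. For $z\in\mathbb R^n$ and $S\subset\{1,\dots,d\}$, put $\sigma_S(z)=\min_{\mathbf b}\|z-\mathbf X_S\mathbf b\|_n$ and
$$a(\mathbf X,z)=\max_{|S|\le\rho n}\ \frac{1}{1+\sigma_S(z)}\binom d{|S|}^{-1/(n-|S|)}.$$

**Lemma 1.** *There is $c_\rho>0$ with the following property. For every $n\times d$ matrix $\mathbf X$ there is a smooth convex function $\Psi=\Psi_{\mathbf X}$ on $\mathbb R^n$ such that*

- *L1. $|\partial_i\Psi|\le1$ for all $i$;*
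- *L2. $\partial_i^2\Psi(z+se_i)\le e^{|s|}\,\partial_i^2\Psi(z)$ for all $i,z,s$;*
- *L3. $\Delta\Psi(z)\ge c_\rho\,n\,a(\mathbf X,z)$ whenever $a(\mathbf X,z)>1/n$.*

*The choice can be made Borel in $\mathbf X$, with $\Psi_{\pi\mathbf X}(\pi z)=\Psi_{\mathbf X}(z)$ for every permutation matrix $\pi$.*

Our estimator is any measurable choice of
$$\hat f\in\arg\min_{f\in\mathcal F}\Psi_{\mathbf X}(\mathbf y-\mathbf f).\tag{3}$$

Basing covariate adjustment on randomization alone is the viewpoint of Rosenbaum (2002). The proof of Lemma 1 adapts the determinant–trace argument from the transport proof of the isoperimetric inequality; see Villani (2003, Chapter 6). The additional step is to integrate out the directions inside each linear model. This removes all dependence on the size of $\beta$.

## 3. Statistical Theory

### 3.1 Minimax Rate

The first result requires neither a linear model nor any condition on the $t_i$.

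**Theorem 1.** *Let $Y_i=Z_i+f_0(t_i)$, where $f_0\in\mathcal F$ and the pairs $(X_i,Z_i)$ are exchangeable. Put $N=n\,a(\mathbf X,Z)^2$. There is $C=C(m,\rho)$ such that, for all $x\ge0$,*
$$P\Big(\|\hat f-f_0\|_n^2>C\big(N^{-\alpha}+x/N\big)\Big)\le4e^{-x},\qquad E\|\hat f-f_0\|_n^2\le C\,E(1\vee N)^{-\alpha}.$$

For the minimax statement, fix $\sigma>0$ and consider the following conditions.

- R1. The pairs $(X_i,\epsilon_i)$ are i.i.d., and $E\epsilon_i^2\le\sigma^2$.
- R2. $\int_0^{t_i}u=i/n$ for a fixed continuous, strictly positive density $u$ on $[0,1]$.

Let $\mathcal R_n=\inf_{\tilde f}\sup E\|\tilde f-f_0\|_n^2$ in model (1). The supremum runs over $f_0\in\mathcal F$, all $q$-sparse $\beta$, and all laws satisfying R1. Let $\mathcal R_n^G$ be the same quantity in the *Gaussian model*, where $X_i\sim N(0,I_d)$ is independent of $\epsilon_i\sim N(0,\sigma^2)$.

**Theorem 2.** *Assume R2. There are positive $c,C,n_0$, depending only on $m,\rho,\sigma,u$, such that for $n\ge n_0$, all $d$, and $0\le q\le d\wedge\rho n$,*
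$$c\,(1\vee N_n)^{-\alpha}\le\mathcal R_n^G\le\mathcal R_n\le C\,(1\vee N_n)^{-\alpha}.$$
*The estimator (3) attains the upper bound.*

Substitution in (2) gives the thresholds.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold for both $\mathcal R_n$ and $\mathcal R_n^G$.*

1. *The risk is $O(n^{-\alpha})$ if and only if $\log\binom dq=O(n)$.*
2. *The risk tends to zero if and only if $\log n-\frac2{n-q}\log\binom dq\to\infty$.*
3. *If $q=o(n)$ and $\log\binom dq/(n\log n)\to b\le\frac12$, the risk is $n^{-\alpha(1-2b)+o(1)}$.*

For example, let $d\asymp n^s$ with $s>1$, and let $q/n\to\rho_0<1$. Consistency is possible if $\rho_0<1/(2s-1)$ and impossible if $\rho_0>1/(2s-1)$. Among $n^2$ covariates, nearly $n/3$ may be active.

*Remark.* Best-subset least squares does not attain Theorem 2. Take $t_i=i/n$, $d=3^n$, $q=1$, $\beta=e_1$ and $f_0=0$. Let all covariates and errors be independent random signs. Then $N_n\asymp n$.

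With probability tending to one, every sign vector is a column of $\mathbf X$. The criterion $\min_{\|\mathbf b\|_0\le1}\|\mathbf y-\mathbf f-\mathbf X\mathbf b\|_n^2$ is then the sample variance of the numbers $|Y_i-f(t_i)|$. For fixed continuous $f$ with $|f|\le1$, it converges in probability to
$$1-\|f\|_1+\|f\|_2^2-\tfrac14\|f\|_1^2.$$
This is smaller at a small multiple of $\sin2\pi t$ than at zero. The square root of the criterion is 1-Lipschitz in $\|\cdot\|_n$, so its minimizer over $\mathcal F$ is inconsistent.

### 3.2 Exact Constant

Let $\mathcal F^\circ$ be the periodic Sobolev class of order $m$ with $\int f=0$ and $J_f\le1$. We use $L_2$ loss and the following design.

- R3. The $t_i$ are replaced by i.i.d. uniform variables $T_i$. The $X_i$ are i.i.d. with an arbitrary law, and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$. The three sequences are independent.

Write $P_m=(2m+1)^{1/(2m+1)}\{m/(\pi(m+1))\}^{\alpha}$ for the constant of Pinsker (1980).

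**Theorem 3.** *Assume R3, $q=o(n)$, and $n^{-1}\log\binom dq\to\kappa\in[0,\infty)$. Then*
$$\inf_{\tilde f}\sup E\|\tilde f-f_0\|_2^2=(1+o(1))\,P_m\Big(\frac{\sigma^2e^{2\kappa}}n\Big)^{\alpha},$$
*where the supremum runs over $f_0\in\mathcal F^\circ$, all $q$-sparse $\beta$, and all laws of $X_i$. The same formula holds when $X_i\sim N(0,I_d)$ is known.*

Thus independent Gaussian covariates are least favourable even at the level of the constant.

## 4. Computation and Tuning

The estimator (3) needs only $\rho$ and the class $\mathcal F$. Given $\Psi_{\mathbf X}$, it solves a convex program. The estimator behind Theorem 3 adds one explicit pass through the data and uses $q$ and $\sigma$.

Let $\phi_1,\phi_2,\dots$ be the nonconstant trigonometric basis. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and $\Phi$ the standard normal distribution function. Fix $\eta\in(0,\frac12)$ and put
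$$r_n=n^{-\alpha/2},\qquad\tau_\eta=\frac\sigma{1-\eta}\exp\Big(\frac{\kappa+\eta/2}{1-\eta}\Big).$$

*Step 1.* Compute (3) from $\lfloor\eta n\rfloor$ observations, with $\rho=\frac12$. Subtract its integral and call the result $\check f$. Number the remaining observations $1,\dots,n_1$, and set $U_i=Y_i-\check f(T_i)$.

*Step 2.* Give each set $S$ of size $q$ the weight $w_S=1/M$, and proceed through $i=1,\dots,n_1$. Let $h_{iS}$ be the leverage of row $i$ among the first $i$ rows of $\mathbf X_S$. Call $S$ *awake* if $h_{iS}\le\eta$. For such $S$, the least squares prediction $\hat U_{iS}$ of $U_i$ from the earlier rows is unique. Put
$$p_i(y)=\frac{\sum_{S\text{ awake}}w_S\,\varphi_\sigma(y-\hat U_{iS})}{\sum_{S\text{ awake}}w_S},$$
or $p_i=\varphi_\sigma$ if no set is awake. Then multiply each awake weight by $\varphi_\sigma(U_i-\hat U_{iS})/p_i(U_i)$.

*Step 3.* Define the scores $\zeta_i(y)=\Phi^{-1}\big(\eta/2+(1-\eta)\int_{-\infty}^yp_i\big)$, and set
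$$\hat a=\frac1{n_1}\sum_i\zeta_i'(U_i),\qquad\tilde\theta_j=\langle\check f,\phi_j\rangle+\frac1{n_1\hat a}\sum_i\phi_j(T_i)\,\zeta_i(U_i).$$

*Step 4.* Form $\sum_j\ell_j\tilde\theta_j\phi_j$, where the $\ell_j$ are Pinsker's weights for noise variance $\tau_\eta^2/n_1$. Project it onto the $L_2$ ball of radius $C_1r_n$ about $\check f$, with $C_1$ as in (11) below.

Step 2 applies the specialist algorithm of Freund et al. (1997) to the recursive predictions of Brown, Durbin and Evans (1975). Step 3 is a truncated form of the triangular transport map of Knothe (1957).

## 5. Discussion

Under independence, the worst-case effect of the linear part on the curve is described by the single number (2). Several questions remain open.

Our results are information-theoretic. Lemma 1 is an existence statement, and Step 2 visits every subset, so we make no claim about polynomial time. We do not treat $q/n\to1$ or adaptation to the smoothness class. The exact constant is established only for $q=o(n)$ and finite $\kappa$. Finally, all our upper bounds rely on the independence of $X$ and $t$.

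## 6. Proofs

Constants $c,C$ may change from line to line and never depend on $n,d,q$. We use the following standard facts.

*Entropy.* The class $\mathcal F$ is convex and compact in $C[0,1]$. Its members satisfy $\|f\|_\infty\le1$ and $\|f'\|_2\le C$. Its $\varepsilon$-entropy in the uniform norm is at most $C\varepsilon^{-1/m}$ (Birman and Solomjak, 1967).

*Counting.* Comparison with a Gaussian integral gives, for $b,\tau>0$,
$$\operatorname{vol}\{x\in\mathbb R^s:\|x\|\le\tau\sqrt b\}\le e^{b/2}(\tau\sqrt{2\pi})^s.\tag{4}$$
Since $(d/q)^q\le M$ and $(eq/l)^l\le e^q$, we also have
$$\binom{d-q}l\le e^qM^{l/q},\qquad0\le l\le q,\quad q\ge1.\tag{5}$$

*Transport* (Brenier, 1991; McCann, 1997; Villani, 2003, Chapters 2 and 4). A finite convex function $\psi$ has a second-order expansion almost everywhere, with Hessian $H$. The measure $H\,dx$ is the absolutely continuous part of its nonnegative distributional Hessian. The integral $\int\det H$ is at most the volume of the range of the subdifferential. If $p$ is a positive density on $\mathbb R^n$ with finite second moment, there is a convex $\psi$ whose gradient sends $p$ to the uniform law on $[-1,1]^n$. It satisfies $\det H=2^np$ almost everywhere.

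### Proof of Lemma 1

Let $\mathcal C$ be the set of convex $\psi$ with $\psi(0)=0$ and $|\psi(x)-\psi(x')|\le\|x-x'\|_1$. It is convex, and compact under locally uniform convergence.

Let $L$ be the density of a vector $\xi$ of $n$ independent standard logistic variables. For $\psi\in\mathcal C$, the function $\Psi=\psi*L$ is smooth and convex and satisfies L1. It satisfies L2 because $\partial_i^2\Psi$ is the convolution of $L$ with a nonnegative measure, and $L(x+se_i)\le e^{|s|}L(x)$. For each $z$, the map $\psi\mapsto\Delta\Psi(z)=(\psi*\Delta L)(z)$ is affine and continuous on $\mathcal C$.

Let $j=(S,\tau)$ range over $|S|\le\rho n$ and $\tau\in\{1,\dots,n\}$. Let $V_j$ be the column space of $\mathbf X_S$, and let $k_j\ge n-|S|$ be its codimension. Put
$$\mathcal U_j=\{z:\sigma_S(z)\le\tau\},\qquad w_j=n^{-2}\binom d{|S|}^{-1},\qquad a_j=w_j^{1/k_j}/\tau.$$
Then $\sum_jw_j\le1$. With $\gamma=72^{-1/(1-\rho)}$, we claim that some $\psi\in\mathcal C$ satisfies
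$$\Delta\Psi(z)\ge\tfrac12\gamma(1-\rho)\,n\,a_j\qquad\text{for all }j\text{ and all }z\in\mathcal U_j.\tag{6}$$
This implies L3. Indeed, suppose $a(\mathbf X,z)>1/n$. Take the maximizing $S$ and $\tau=\lfloor1+\sigma_S(z)\rfloor\le n$. Then $z\in\mathcal U_j$ and $a_j\ge e^{-1/(1-\rho)}a(\mathbf X,z)$.

By compactness it suffices to prove (6) for finitely many pairs $(j_l,z_l)$. By the minimax theorem it then suffices to find, for each probability vector $\mu$, some $\psi\in\mathcal C$ with
$$\sum_l\mu_l\,\Delta\Psi(z_l)/a_{j_l}\ge\tfrac12\gamma(1-\rho)n.\tag{7}$$
Let $p(x)=\sum_l\mu_lL(x-z_l)$, and let $\nabla\psi$ transport $p$ to the uniform law on $[-1,1]^n$. After subtracting a constant, $\psi\in\mathcal C$.

Fix $j=(S,\tau)$, and let $H_j$ be the compression of $H$ to $V_j$. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
$$2^np=\det H\le\det H_j\cdot(\operatorname{tr}H/k_j)^{k_j}\quad\text{a.e.}$$
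On each translate of $V_j$, the restriction of $\psi$ is convex and has subgradients of norm at most $\sqrt n$. For almost every translate, the integral of $\det H_j$ over it is therefore at most the volume of the ball of radius $\sqrt n$ in $V_j$. Fubini's theorem and (4) yield
$$\int_{\{\sigma_S\le5\tau\}}\det H_j\le(5e\sqrt{2\pi})^n\tau^{k_j}\le36^n\tau^{k_j}.$$
Hence the set $B_j=\{\sigma_S\le5\tau,\ \operatorname{tr}H\le\gamma k_ja_j\}$ satisfies
$$\int_{B_j}p\le18^n\gamma^{k_j}w_j\le4^{-n}w_j.$$
The union of the $B_j$ thus has $p$-probability at most $\frac14$.

Draw $l$ from $\mu$ and put $x=z_l+\xi$, so that $x$ has density $p$. Since $E\|\xi\|_n^2=\pi^2/3$, we have $P(\|\xi\|_n>4)<\frac14$. With probability at least $\frac12$, both $\|\xi\|_n\le4$ and $x\notin\bigcup_jB_j$. On that event $\operatorname{tr}H(x)\ge\gamma(1-\rho)na_{j_l}$. Since $\Delta\Psi(z)\ge E\operatorname{tr}H(z+\xi)$ for every $z$, this proves (7).

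Finally, L3 need only be checked at rational $z$. So the pairs $(\mathbf X,\psi)$ satisfying it form a Borel set with nonempty compact sections. Such a set has a Borel selector (Kechris, 1995, Theorem 18.18), which gives functions $\Psi^0_{\mathbf X}$. The average of $\Psi^0_{\pi\mathbf X}(\pi z)$ over all $\pi$ retains L1–L3 and is equivariant. $\square$

### Two Lemmas on Random Perturbations

Fix a convex $\Psi$ satisfying L1 and L2. Fix $z$ and $a_0>0$ such that $\Delta\Psi\ge a_0n$ on $z+[-1,1]^n$. Let $\mathcal V$ be the set of vectors in $[-1,1]^n$ whose entries sum to zero.

For $v\in\mathbb R^n$, let $v^*$ have i.i.d. coordinates drawn uniformly from the entries of $v$. Let $\pi$ be a uniform random permutation. Define
$$G(v)=\Psi(z+\pi v)-\Psi(z),\qquad g(v)=E\Psi(z+v^*)-\Psi(z).$$

**Lemma 2.** *If $u,v\in\mathcal V$ and $\|u\|_n\le\|v\|_n/10$, then $g(v)-g(u)\ge a_0n\|v\|_n^2/40$.*

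**Proof.** We use a Lindeberg interpolation. Let $W_s$ have independent coordinates, each distributed as $v_1^*$ with probability $s$ and as $u_1^*$ otherwise. Let $W_s^{(i)}$ be $W_s$ with coordinate $i$ set to zero. With $u^*,v^*$ independent of $W_s$,
$$\frac d{ds}E\Psi(z+W_s)=\sum_iE\big[\Psi(z+W_s^{(i)}+v_i^*e_i)-\Psi(z+W_s^{(i)}+u_i^*e_i)\big].$$
Expand both terms to second order about $z+W_s^{(i)}$. The linear terms have mean zero. By L2, the intermediate second derivatives are within a factor $e^2$ of $\partial_i^2\Psi(z+W_s)$. The derivative is therefore at least
$$\tfrac12\big(e^{-2}\|v\|_n^2-e^2\|u\|_n^2\big)\,E\Delta\Psi(z+W_s)\ge a_0n\|v\|_n^2/40.$$
Integrate over $s\in[0,1]$. $\square$

**Lemma 3.** *For $v\in\mathcal V$ and $y\ge0$, with probability at least $1-2e^{-y}$,*
$$|G(v)-g(v)|\le4m\sqrt n\,\|v\|_n^{1-1/(2m)}+\sqrt{8ny}\,\|v\|_n.$$

**Proof.** We use the permutation martingale of Maurey (1979). Order the entries so that $|v_1|\ge|v_2|\ge\cdots$, and reveal their positions in this order. Two choices for the position of $v_j$ can be coupled by exchanging $v_j$ with a later entry. By L1 this changes $G$ by at most $4|v_j|$. The Azuma–Hoeffding inequality gives
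$$P\big(|G(v)-EG(v)|>\sqrt{8ny}\,\|v\|_n\big)\le2e^{-y}.$$

To compare the means, arrange the entries of $v$ in the same rank order as those of $v^*$, breaking ties at random. The result has the law of $\pi v$. Let $F$ and $F^*$ be the empirical distribution functions of $v$ and $v^*$. By L1 and Chebyshev's inequality,
$$|EG(v)-g(v)|\le nE\!\int|F^*-F|\le\sqrt n\int\sqrt{F(1-F)}\le2\sqrt n\int_0^1\Big(1\wedge\frac{\|v\|_n}s\Big)ds.$$
The last integral is $\|v\|_n(1+\log(1/\|v\|_n))\le2m\|v\|_n^{1-1/(2m)}$. $\square$

### Proof of Theorem 1

By exchangeability we may replace $(\mathbf X,Z)$ by $(\pi^{-1}\mathbf X,\pi^{-1}Z)$, with $\pi$ uniform and independent. This leaves $N$ unchanged. Condition on $(\mathbf X,Z)$. By equivariance, $\hat f$ minimizes $G(\mathbf f_0-\mathbf f)$, where $G$ is defined with $\Psi=\Psi_{\mathbf X}$ and $z=Z$.

Put $r^2=C_*(N^{-\alpha}+x/N)$ for a large constant $C_*$. We may assume $r<2$, since the error never exceeds 2. Then $N\ge4$. On $Z+[-1,1]^n$ we have $a(\mathbf X,\cdot)\ge a(\mathbf X,Z)/2>1/n$. By L3, Lemma 2 applies with $a_0=\frac12c_\rho\sqrt{N/n}$.

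Let $\mathcal D=\{\mathbf f_0-\mathbf f:f\in\mathcal F,\ \|f_0-f\|_n=r\}$. If $\|\hat f-f_0\|_n>r$, convexity gives some $\delta\in\mathcal D$ with $G(\delta)\le0$. It therefore suffices to show that $G>0$ on $\mathcal D$ with the stated probability.

For each $l\ge0$, choose a net inside $\mathcal D$ of uniform radius $2^{-l}r/60$ and log-cardinality at most $C(2^l/r)^{1/m}$. For $\delta\in\mathcal D$, let $\delta_l$ be a nearest point of the $l$th net. Set
$$u_0=\delta_0/2,\qquad u_l=2^l(\delta_{l-1}-\delta_l)\quad(l\ge1).$$
All these vectors lie in $\mathcal V$. Moreover $\|u_0\|_n=r/2$, and $\|u_l\|_\infty\le r/20$ for $l\ge1$. The identity $u_0=\frac12\delta+\sum_{l\ge1}2^{-l-1}u_l$ expresses $u_0$ as a convex combination, so
$$G(\delta)\ge2G(u_0)-\sum_{l\ge1}2^{-l}G(u_l).\tag{8}$$
Apply Lemma 2 to the pairs $(0,u_0)$ and $(u_l,u_0)$. It shows that the right side of (8), with $g$ in place of $G$, is at least $a_0nr^2/80$.

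As $\delta$ varies, $u_l$ takes at most $\exp\{C(2^l/r)^{1/m}\}$ values. By Lemma 3 and a union bound, with probability at least $1-4e^{-x}$,
$$|G(u_l)-g(u_l)|\le C\sqrt n\,r\big\{(2^l/r)^{1/(2m)}+\sqrt{x+l}\big\}$$
for all $l$ and $\delta$. On this event, (8) gives
$$n^{-1/2}G(\delta)\ge c\sqrt N\,r^2-C\big(r^{1-1/(2m)}+r\sqrt x\big).$$
The right side is positive when $C_*$ is large. This proves the tail bound conditionally on $(\mathbf X,Z)$. For the risk bound, integrate it over $x$ when $N\ge1$, and use $\|\hat f-f_0\|_n\le2$ otherwise. $\square$

### Two Lemmas on Fisher Information

Take the Gaussian model with $\sigma=1$, and draw $\beta$ from a prior $\Pi$ independent of $\mathbf X$. Let $p_{\mathbf X}$ be the density of $\mathbf X\beta+\epsilon$ given $\mathbf X$. Rotation invariance of $\mathbf X$ shows that
$$E\int\frac{\nabla p_{\mathbf X}\nabla p_{\mathbf X}'}{p_{\mathbf X}}=\iota(\Pi)\,I_n\tag{9}$$
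for a scalar $\iota(\Pi)$. This is the information about $f_0$ that remains in one observation. The point mass at zero has $\iota=1$.

**Lemma 4.** *Let $q\le\rho n$ and $\bar R=M^{1/(n-q)}$. There is $K=K(\rho)>1$ such that, for large $n$ and $1\le R\le(\bar R/K)\wedge\sqrt n$, some prior on $q$-sparse vectors has $\iota(\Pi)\le C/R^2$.*

**Proof.** Choose the support uniformly, and make the nonzero entries independent and uniform on $[R/\sqrt q,2R/\sqrt q]$. Put $\nu=n-1$ and $k=n-q\ge2$. Let $\tilde\beta$ be a draw from the posterior given the first $\nu$ observations. Let $B$ be the event that the supports of $\beta$ and $\tilde\beta$ share at least $q/2$ indices.

*Step 1: $P(B)\le3e^{-\nu}$.* In this step, $\mathbf X$, $y$ and $p_{\mathbf X}$ refer to the first $\nu$ observations. Since $1+\|\beta\|^2\le5R^2$ and $P(\chi_\nu^2>5\nu)\le e^{-\nu}$, we have $\|y\|\le5R\sqrt\nu$ except with probability $e^{-\nu}$. By (4),
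$$P\{p_{\mathbf X}(y)\le(60R)^{-\nu}\}\le2e^{-\nu}.$$
Off this event, bound the denominator in Bayes' formula by $(60R)^{-\nu}$, and average the numerator over $\mathbf X$ and $\epsilon$. With $\mathbf b$ an independent draw from $\Pi$, and $B'$ the corresponding overlap event for $(\beta,\mathbf b)$, we get
$$P(B)\le2e^{-\nu}+(60R)^\nu\,E\big[1_{B'}\,(2+\|\beta-\mathbf b\|^2)^{-\nu/2}\big].\tag{10}$$

Condition on two supports that share $j=q-l$ indices, and put $\lambda=l/q$. Let $W\in\mathbb R^j$ be the difference of the shared coordinates, and let $D^2=1+\lambda R^2$. Then $2+\|\beta-\mathbf b\|^2\ge(D\vee\|W\|)^2$.

The density of $W$ is at most $(\sqrt q/R)^j$, so (4) gives $P(\|W\|\le x)\le(2\pi e)^{q/2}(x/R)^j$. Since $\nu-j=k-1+l\ge1$,
$$R^\nu E(D\vee\|W\|)^{-\nu}\le R^\nu\sum_{i\ge0}(2^iD)^{-\nu}P(\|W\|\le2^{i+1}D)\le C^n(R/D)^{k-1+l}.$$
Now $R/D\le Q_\lambda:=R\wedge\lambda^{-1/2}$, where $Q_\lambda\ge1$ and $Q_\lambda^l\le e^q$. By (5), the probability of this overlap is at most $\binom qle^qM^{\lambda-1}$. Hence the last term of (10) is at most
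$$C^n\max_{0\le\lambda\le1/2}\big(\bar R^{\lambda-1}Q_\lambda\big)^k,$$
with $C$ absolute. The bracket is at most $e/K$ when $\lambda\le1/\log\bar R$, and at most $(\log\bar R/\bar R)^{1/2}$ otherwise. Since $\bar R\ge K$ and $k\ge(1-\rho)n$, a large $K$ makes this term at most $e^{-\nu}$.

*Step 2: the predictive density is smooth at scale $R$.* Let $p$ be the density of $Y_n$ given $X_n$ and the first $\nu$ observations. The last diagonal entry of (9) gives $\iota(\Pi)=E\int(p')^2/p$.

The pair $(\beta,\tilde\beta)$ has the law of two conditionally independent posterior draws, and it is independent of $X_n$. Averaging over $X_n$ gives
$$E\,p^{(j)}(s)^2=E\,\partial_1^j\partial_2^j\varphi_\Sigma(s,s).$$
Here $\varphi_\Sigma$ is the bivariate $N(0,\Sigma)$ density, and $\Sigma$ is $I_2$ plus the Gram matrix of $\beta,\tilde\beta$.

Always $I\preceq\Sigma\preceq9R^2I$. Off $B$, the unshared coordinates give $\Sigma\succeq\frac12R^2I$. If $\theta^2I\preceq\Sigma\preceq9R^2I$, differentiation gives
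$$|\partial_1^j\partial_2^j\varphi_\Sigma(s,s)|\le C\theta^{-2-2j}e^{-s^2/(18R^2)},\qquad j=2,3.$$
By Step 1 and $R\le\sqrt n$, we have $P(B)\le CR^{-8}$. Therefore $E\,p^{(j)}(s)^2\le CR^{-2-2j}e^{-s^2/(18R^2)}$. Taking square roots and integrating, we obtain $E\|p^{(j)}\|_1\le CR^{-j}$ for $j=2,3$.

*Step 3.* Let $A(s)=\sup_{|s'-s|\le R}|p''(s')|$. Since $p>0$, Taylor's formula gives $|p'|\le p/h+hA/2$ for $0<h\le R$. The choice $h=(A/p+R^{-2})^{-1/2}$ yields
$$(p')^2/p\le\tfrac94(A+p/R^2).$$
Also $A(s)\le\int_{s-R}^{s+R}\{|p''|/(2R)+|p'''|\}$, so $\int A\le\|p''\|_1+2R\|p'''\|_1$. Step 2 now gives $\iota(\Pi)\le C/R^2$. $\square$

The threshold $1+R^2=e^{2\kappa}$ in the next proof is that of Reeves et al. (2019). Their converse assumes $q\le d^{1/2-c}$ and large $R$, so we prove the entropy bound that we need directly.

**Lemma 5.** *Let $q=o(n)$ and $n^{-1}\log M\to\kappa<\infty$. For each $\iota_0>e^{-2\kappa}$ there are priors on $q$-sparse vectors with $\iota(\Pi)\le\iota_0$ for all large $n$.*

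**Proof.** For $\kappa=0$, take $\beta=0$. Otherwise choose $v\in(0,1)$ and $R>0$ with
$$1/\iota_0<v+R^2<ve^{2\kappa}.$$
Let the support $S$ be uniform, with all nonzero entries equal to $R/\sqrt q$. Let $\mathcal H(s)$ be the conditional differential entropy of $\mathbf X\beta+\sqrt s\,\epsilon$ given $\mathbf X$. The Gaussian maximum entropy bound gives $\mathcal H(1)\le\frac n2\log\{2\pi e(1+R^2)\}$.

Let $y=\mathbf X\beta+\sqrt v\,\epsilon$, with conditional density $p_{\mathbf X,v}$. Group the competing supports $S'$ according to $A=S\setminus S'$, and put $\lambda_A=|A|/q$. Averaging over the columns outside $S$ gives
$$E[p_{\mathbf X,v}(y)\mid S,\mathbf X_S,\epsilon]=\frac1M\sum_{A\subset S}\binom{d-q}{|A|}\{2\pi e(v+\lambda_AR^2)\}^{-n/2}e^{(n-\chi_A)/2}.$$
Here $\chi_A=\|\mathbf X_A\beta_A+\sqrt v\,\epsilon\|^2/(v+\lambda_AR^2)$ has the $\chi^2_n$ law.

Since $Ee^{s(n-\chi_A)}\le e^{ns^2}$ for $s\ge0$, we have $E\max_A(n-\chi_A)\le2\sqrt{nq\log2}=o(n)$. Jensen's inequality and (5) give
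$$-\mathcal H(v)/n\le\max_{0\le\lambda\le1}\Big[(\lambda-1)\kappa-\tfrac12\log\{2\pi e(v+\lambda R^2)\}\Big]+o(1).$$
The bracket is convex in $\lambda$. By the choice of $v$ and $R$, its maximum is at $\lambda=1$.

By de Bruijn's identity, $2\mathcal H'(s)$ is the mean trace of the Fisher information, which is nonincreasing in $s$. Hence
$$(1-v)\,\iota(\Pi)\le\frac2n\{\mathcal H(1)-\mathcal H(v)\}\le\log\frac{1+R^2}{v+R^2}+o(1)\le\frac{1-v}{v+R^2}+o(1).\qquad\square$$

### Proof of Theorem 2

For the upper bound, apply Theorem 1 with $Z=\mathbf X\beta+\epsilon$. A set $S$ of size $q$ containing the support of $\beta$ shows that $N\ge N_n/(1+\|\epsilon\|_n)^2$. Condition R1 then gives the result.

For the lower bound, put $N_+=1\vee N_n$. If $\bar R<K$, let $\Pi$ be the point mass at zero. Otherwise use Lemma 4 with $R=(\bar R/K)\wedge\sqrt n$. In both cases $n\,\iota(\Pi)\le CN_+$.

Let $P_f$ be the law of $(\mathbf X,\mathbf y)$ when $\beta/\sigma\sim\Pi$ and the curve is $f$. Integrate $\nabla\sqrt{p_{\mathbf X}}$ along a segment and use (9). This bounds the squared Hellinger distance:
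$$\mathrm{Hel}^2(P_{f_1},P_{f_2})\le\frac{n\,\iota(\Pi)}{4\sigma^2}\|f_1-f_2\|_n^2\le CN_+\|f_1-f_2\|_n^2.$$

Let $p=\lceil N_+^{1/(2m+1)}\rceil=O(n^{1/3})$. Fix a smooth nonzero $b\ge0$ supported in $(0,1)$, and put $b_l(t)=b(2pt-l+1)$ for $1\le l\le2p$. By R2, both $\sum_ib_l(t_i)$ and $\sum_ib_l(t_i)^2$ are of order $n/p$, uniformly in $l$. Choose $c_j\asymp1$ so that $b_{2j-1}-c_jb_{2j}$ sums to zero over the design. For small $c_0$, the functions
$$f_\omega=c_0p^{-m}\sum_{j=1}^p\omega_j(b_{2j-1}-c_jb_{2j}),\qquad\omega\in\{0,1\}^p,$$
lie in $\mathcal F$.

The summands have disjoint supports. Neighbouring vertices are at squared distance of order $c_0^2p^{-2m-1}$, so their laws satisfy $\mathrm{Hel}^2\le1$ for small $c_0$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk over the laws $P_{f_\omega}$ from below by $cp^{-2m}\ge cN_+^{-\alpha}$. A supremum over $\beta$ is at least the average over its prior, so the same bound holds for $\mathcal R_n^G$. $\square$

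### Proof of Theorem 3

Write $\theta_j=\langle f_0,\phi_j\rangle$. We use two facts from the proof of Pinsker's theorem (Tsybakov, 2009, Sections 3.2 and 3.3). Both hold as $\varepsilon\to0$.

- P1. Pinsker's weights $\ell_j\in[0,1]$ for variance $\varepsilon^2$ agree within each sine–cosine pair, and $O(\varepsilon^{-2/(2m+1)})$ of them are nonzero. They satisfy
$$\sup_{\mathcal F^\circ}\sum_j(1-\ell_j)^2\theta_j^2+\varepsilon^2\sum_j\ell_j^2=(P_m+o(1))\varepsilon^{2\alpha}.$$
- P2. For each $\eta>0$ there are priors with independent coordinates $\theta_j\sim N(0,s_j^2)$, finitely many of them nondegenerate, such that
$$\sum_j\frac{\varepsilon^2s_j^2}{\varepsilon^2+s_j^2}\ge(P_m-\eta)\varepsilon^{2\alpha},\qquad E\big[(1+\|f_0\|_2^2)\,1\{f_0\notin\mathcal F^\circ\}\big]=o(\varepsilon^{2\alpha}).$$

*Lower bound.* Take Gaussian covariates, and draw $\beta/\sigma$ from the prior of Lemma 5. By (9), the Fisher information for each $\theta_j$ in the resulting mixture model is at most $\varepsilon^{-2}:=n\iota_0/\sigma^2$.

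Under the prior in P2, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta_j$ from below by $\varepsilon^2s_j^2/(\varepsilon^2+s_j^2)$. By projection we may restrict attention to estimators with values in $\mathcal F^\circ$. The event $f_0\notin\mathcal F^\circ$ then contributes $o(\varepsilon^{2\alpha})$. Sum over $j$, and let $\eta\downarrow0$ and $\iota_0\downarrow e^{-2\kappa}$.

*Upper bound.* We analyse the estimator of Section 4 for fixed $\eta$. All bounds below are uniform in $f_0$, $\beta$ and the law of $X_i$.

*The pilot.* Condition on the pilot design points, and absorb their average of $f_0$ into the errors. The recentred curve lies in $\mathcal F$, and $N\ge cn$ except with exponentially small probability. By Theorem 1 with $x=\log n$, the empirical error is at most $Cr_n$ with probability $1-O(1/n)$.

Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells. With probability $1-O(1/n)$, each contains at least $c\sqrt n$ pilot points. For $s,t$ in a cell $I$, any $w\in W_1[0,1]$ satisfies
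$$w(t)^2\le2w(s)^2+2|I|\int_I(w')^2.$$
Averaging over pilot points $s$ and integrating over $t$ converts the empirical bound into an $L_2$ bound.

The function $\delta=f_0-\check f$ has integral zero, so $\|\delta\|_\infty^2\le2\|\delta\|_2\|\delta'\|_2$. Thus, with probability $1-O(1/n)$,
$$\|\delta\|_2\le C_1r_n,\qquad\|\delta\|_\infty\le Cr_n^{1/2}.\tag{11}$$
Condition on a pilot sample satisfying (11). Then $U_i=Z_i+\delta(T_i)$, where $Z_i=X_i'\beta+\epsilon_i$. Each $p_i$ is a location mixture of $\varphi_\sigma$, so $\zeta_i,\zeta_i',\zeta_i''$ are bounded by a constant depending only on $\eta$ and $\sigma$.

*The slope.* Let $S_0$ have size $q$ and contain the support of $\beta$. Let $A$ be the set of times at which $S_0$ is awake. Exchangeability gives $Eh_{iS_0}\le1\wedge(q/i)$. These bounds sum to $o(n)$, so $|A|=n_1-o_P(n)$.

At a time $i\in A$, the residual sum of squares of model $S_0$ increases by $(1-h_{iS_0})(U_i-\hat U_{iS_0})^2$. It never decreases at other times. Hence
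$$(1-\eta)\sum_{i\in A}(U_i-\hat U_{iS_0})^2\le\sum_i(\epsilon_i+\delta(T_i))^2=n_1\sigma^2(1+o_P(1)).$$
The update in Step 2 preserves the total weight, so the final weight of $S_0$ is at most one. That is,
$$\prod_{i\in A}p_i(U_i)\ge M^{-1}\prod_{i\in A}\varphi_\sigma(U_i-\hat U_{iS_0}).$$
Also $\zeta_i'=(1-\eta)\sqrt{2\pi}\,e^{\zeta_i^2/2}p_i$. Put $\hat v=n_1^{-1}\sum_i\zeta_i(U_i)^2$. The arithmetic–geometric mean inequality over $A$ now gives
$$\hat a\ge(1-o_P(1))\,\tau_\eta^{-1}e^{(\hat v-1)/2}.$$
Since $\hat v\le e^{\hat v-1}$, it follows that
$$1/\hat a=O_P(1),\qquad\hat v/\hat a^2\le\tau_\eta^2+o_P(1).\tag{12}$$

*Linearization.* Use the filtration generated by the pilot, all pairs $(X_l,\epsilon_l)$, and $T_1,\dots,T_i$. Both $\zeta_i$ and $Z_i$ are predictable. Put
$$D_i(t)=\zeta_i(Z_i+\delta(t))-\zeta_i(Z_i),\qquad\bar D=\frac1{n_1}\sum_iD_i,\qquad\xi_j=\frac1{n_1}\sum_i\phi_j(T_i)\zeta_i(Z_i).$$
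Then
$$\hat a(\tilde\theta_j-\theta_j)=\xi_j+\langle\phi_j,\bar D-\hat a\delta\rangle+\frac1{n_1}\sum_i\big\{\phi_j(T_i)D_i(T_i)-\langle\phi_j,D_i\rangle\big\}.$$
Taylor's formula and (11) give $\|\bar D-\hat a\delta\|_2\le C\|\delta\|_\infty\|\delta\|_2=o(r_n)$. The last term is a martingale sum with second moment $O(r_n^2/n)$. Only $O(nr_n^2)$ weights $\ell_j$ are nonzero. By Bessel's inequality, the estimate before projection differs by $o_P(r_n)$ in $L_2$ from
$$f^\dagger=\sum_j\ell_j(\theta_j+\xi_j/\hat a)\phi_j.$$

*The loss.* The $\xi_j$ are centred and uncorrelated, with variances $O(1/n)$. By P1, the cross term $\sum_j\ell_j(1-\ell_j)\theta_j\xi_j$ has variance $O(r_n^2/n)=o(r_n^4)$.

Expand $\sum_j\ell_j^2\xi_j^2$ as a double sum over observations. Since $\sum_j\ell_j^2\phi_j(t)^2=\sum_j\ell_j^2$, its diagonal part is $(\hat v+o(1))\,n_1^{-1}\sum_j\ell_j^2$. Its off-diagonal part is a martingale sum with variance at most $Cn^{-2}\sum_j\ell_j^4=o(r_n^4)$. By (12) and P1,
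$$\begin{aligned}\|f^\dagger-f_0\|_2^2&\le\sum_j(1-\ell_j)^2\theta_j^2+\frac{\tau_\eta^2}{n_1}\sum_j\ell_j^2+o_P(r_n^2)\\&\le P_m(\tau_\eta^2/n_1)^\alpha+o_P(r_n^2).\end{aligned}$$

Under (11), the projection in Step 4 cannot increase the loss, and it bounds the loss by $4C_1^2r_n^2$. The bound in probability therefore holds in expectation. When (11) fails, the loss is bounded by a constant, which contributes $O(1/n)=o(r_n^2)$. Finally, $n\tau_\eta^2/n_1\to\tau_\eta^2/(1-\eta)$, and this tends to $\sigma^2e^{2\kappa}$ as $\eta\downarrow0$. $\square$

## Literature Cited

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* **2**, 295–317.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44**, 375–417.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* **37**, 149–192.

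Cheng, G., Zhang, H. H. and Shang, Z. (2013). Sparse and efficient estimation for partial spline models with increasing dimension. arXiv:1310.8633.

Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proc. 29th ACM STOC*, 334–343.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Heckman, N. (1986). Spline smoothing in a partly linear model. *J. Roy. Statist. Soc. B* **48**, 244–248.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**, 39–52.

Lian, H., Zhao, K. and Lv, S. (2019). Projected spline estimation of the nonparametric function in high-dimensional partially linear models for massive data. *Ann. Statist.* **47**, 2922–2949.

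Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* **288**, A679–A681.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128**, 153–179.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scand. J. Statist.* **42**, 580–608.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statist. Sci.* **17**, 286–327.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* **6**, 38–90.

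Villani, C. (2003). *Topics in Optimal Transportation.* American Mathematical Society, Providence.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci. USA* **113**, 12673–12678.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289–1325.

Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. *Ann. Statist.* **45**, 2274–2298.
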